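# Order-Optimal Bayes Regret with Linear Complexity in Random Multi-User Multi-Channel Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In dynamic spectrum access, channels must be allocated before their qualities are known. We study a central agent that allocates $K\ge2$ channels to $N\le K$ users. Rewards are independent Bernoulli variables whose means are drawn independently from a common positive Lipschitz density on $[0,1]$, such as the uniform density. We determine the smallest expected regret over $T\ge 2$ slots for all $N$, $K$ and $T$, up to factors that depend only on the density. It is of order $N\sqrt T$ when $T\le K^2$, and of order $N(K\log T/\log K+\log^2T)$ when $T>K^2$. Thus sharing the spectrum does not change the order of the regret per user, even when every channel is occupied. We attain this regret with $O(N)$ arithmetic operations in every slot, and we prove the matching finite-time lower bound for all policies.

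## I Introduction

A cognitive radio network has to find good channels for its users by trying them. A channel that is good for one user may be poor for another, and no two users can hold the same channel. The decisions are therefore coupled, since a test by one user can displace several others. We ask how much this coupling adds to the cost of learning, and how much computation optimal learning needs.

The problem is a combinatorial multi-armed bandit (MAB), and performance is measured by *regret*, the reward lost relative to the best allocation. The authors of [2] obtain logarithmic regret by computing a maximum weighted matching of upper confidence bounds in each slot. The bound was improved to $O(N^2K\log T/\Delta)$ in [3], where $\Delta$ is the gap between the two best matchings. For independent rewards, the authors of [4, 5] replace one factor $N$ in the leading term by $\log^2N$. Computation is reduced in [6] for matroid constraints, and in [7] by calling the optimizer rarely.

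Our starting point is [1], which compares the current matching with one random candidate per slot in order to obtain linear complexity. Its regret bounds grow with $1/\Delta^2$ and with the number of matchings. Its experiments use Bernoulli rewards with uniformly drawn means and examine how the regret varies with $K$. For such networks $\Delta$ is random and can be arbitrarily small, so the natural measure is the *Bayes regret*, the regret averaged over the means.

For one user, the Bayes regret is understood at two extremes. It grows as $\log^2T$ when $K$ is fixed [8], and as $\sqrt{2T}$ for infinitely many uniform channels [9, 10]. Intermediate values of $K$ are treated up to logarithmic factors in [11]. The authors of [12] give a finite-time bound, which is $O(K\log^2T)$ for uniform means, and point out that finite-time logarithmic lower bounds are missing. For several users, the analysis of Thompson sampling in [13] gives $O(N\sqrt{KT\log K})$, and the first-order bound of [14] gives $O(N\sqrt{T\log T}+NK\log T)$ in our model.

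In this paper, we assume Bernoulli rewards whose means are i.i.d. with a positive Lipschitz density on $[0,1]$. Let

$$
\rho(K,T):=\begin{cases}\sqrt T, & T\le K^2,\\[2pt] \dfrac{K\log T}{\log K}+\log^2T, & T>K^2.\end{cases}
$$

Our contributions are the following. All constants depend only on the density.

- We develop a centralized algorithm with Bayes regret $O(N\rho(K,T))$ that uses $O(N)$ operations in every slot, which is the time needed to write down an allocation.
- We show that every policy has Bayes regret $\Omega(N\rho(K,T))$, for all $K\ge\max\{N,2\}$ and $T\ge2$.
- It follows that the optimal regret per user has the same order as that of a user who has all $K$ channels to itself.

To our knowledge, the rate $\rho(K,T)$ is new even for $N=1$.

We build on several known ideas. Restricting each user to about $\sqrt T$ channels follows [9, 11], and sampling in phases according to an experimental design follows [15]. Lemma 1 extends the winner-gap arguments of [16, 17]. Lemmas 4 and 5 adapt the use of short alternating paths to bound the dual variables of a random assignment problem [18].

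Section II gives the model. Section III develops an elimination algorithm that obtains the correct $\log^2T$ term. Section IV adds a screening step that makes it optimal for every horizon. Section V proves the lower bound, and Section VI concludes.

## II System Model

There are $N$ users and $K\ge\max\{N,2\}$ channels. A *link* is a user-channel pair $e=(i,k)$, and $E$ is the set of all $d=NK$ links. A *schedule* is a set of $N$ links that gives each user a different channel. In slot $t$, a central agent chooses a schedule $x(t)$ and observes the reward of each of its links.

Given the means $\mu_e$, all rewards are independent Bernoulli variables. We call a zero reward a *failure*, and $c_e=1-\mu_e$ the *cost* of link $e$. The costs are drawn once, independently, from a density $g$ on $[0,1]$ that satisfies

$$
1/\varphi\le g(u)\le\varphi,\qquad |g(u)-g(u')|\le\varphi|u-u'| \tag{1}
$$

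for some $\varphi\ge1$. Our algorithm knows only $\varphi$. The lower bound also covers policies that know $g$.

For a link set $x$, let $c(x)=\sum_{e\in x}c_e$. Let $x^*$ be the schedule of least cost, which is almost surely unique, and let $\Delta(x)=c(x)-c(x^*)$ be the *gap* of $x$. For a policy $\pi$, define

$$
\mathcal R_\pi(T;c):=\mathbb E\Big[\sum_{t=1}^T\Delta(x(t))\,\Big|\,c\Big],\qquad \mathcal R_\pi(T):=\mathbb E\,\mathcal R_\pi(T;c).
$$

Let $\mathcal R^*(N,K,T):=\inf_\pi\mathcal R_\pi(T)$, which is nondecreasing in $T$.

We write $L=\log T$. The symbols $\lesssim$, $\gtrsim$, $O(\cdot)$ and $\Theta(\cdot)$ hide factors that depend only on $\varphi$, and $C$ denotes a sufficiently large constant of this kind.

Arithmetic operations have unit cost. A long computation is executed in pieces of $O(N)$ operations, one piece per slot. We call these *waiting slots*, and they count toward the regret. Since gaps are nonnegative, in upper bounds we may let each step of an algorithm finish even if it passes slot $T$.

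We use three basic facts. First, a $K\times K$ assignment problem with independent uniform costs has expected optimal cost at most 2 [19]. Our costs are stochastically at most $\varphi$ times uniform ones. Adding $K-N$ users and using symmetry gives

$$
\mathbb E\,c(x^*)\le 2\varphi N/K. \tag{2}
$$

Second, each link has a *threshold*

$$
\theta_e:=\min_{x\not\ni e}c(x)-\min_{x\ni e}c(x\setminus\{e\}),
$$

which is independent of $c_e$. Almost surely, $e\in x^*$ exactly when $c_e<\theta_e$. The best schedule that disagrees with $x^*$ on $e$ has gap $|c_e-\theta_e|$. Let $\bar\theta_e$ be $\theta_e$ clipped to $[0,1]$. By symmetry $\mathbb P(e\in x^*)=1/K$, so

$$
1/(\varphi K)\le\mathbb E\,\bar\theta_e\le\varphi/K. \tag{3}
$$

Third, consider a sum of independent centered terms, each at most $b$ in absolute value, with total variance at most $\sigma^2$. By Bernstein's inequality, its absolute value exceeds $\sqrt{2\sigma^2z}+bz$ with probability at most $2\exp(-z)$.

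## III Elimination Algorithm

In this section we assume $T\ge K^2$. We first describe a procedure that finds the best schedule within a given set of links, and then evaluate it.

### 3.1 Elimination algorithm

The procedure takes a link set $G$, a schedule $\hat x\subseteq G$, a target accuracy $\varepsilon_{\min}$, and numbers $\bar c_e\le v\le1$ that are meant to bound the costs in $G$ from above. It works in phases and halves an accuracy parameter $\varepsilon$ after each one. Let

$$
\Lambda_\varepsilon:=(L+\sqrt{d\varepsilon})\log K .
$$

**Algorithm 1** Elimination.

Set $A\leftarrow G$, $\hat c\leftarrow0$ and $\varepsilon\leftarrow Nv$. Repeat the following phase.

1. **Prune.** Let $\hat x$ minimize $\hat c(x)$ over the schedules $x\subseteq A$, and put $\hat\Delta(x)=\hat c(x)-\hat c(\hat x)$. Keep in $A$ only the links that lie in some schedule $x\subseteq A$ with $\hat\Delta(x)\le\varepsilon$. Let $U$ consist of the links in $A$ whose user has at least two links in $A$. If $U=\emptyset$ or $\varepsilon\le\varepsilon_{\min}$, return $\hat x$.
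2. **Sample.** Take a schedule $x'\ne\hat x$ in $A$ with $\hat\Delta(x')\le\varepsilon$.
   - *Pair phase.* Suppose that $A=\hat x\cup x'$ and that the symmetric difference of $\hat x$ and $x'$ is connected. Put $w=\sum_{e\in U}\bar c_e$, and play each of the two schedules $n=\lceil CL(w/\varepsilon^2+1/\varepsilon)\rceil$ times.
   - *General phase.* Otherwise, let $M$ be the least positive integer with $M\varepsilon\ge32v|U|(1+\log M)$, and set $q_e\leftarrow1$ on $U$. For $s=1,\dots,M$, let $x_s\subseteq A$ be a schedule minimizing $\hat c(x)-32v\sum_{e\in x\cap U}1/q_e$, and increase $q_e$ by one on $x_s\cap U$. Then play each $x_s$ for $n=\lceil C\Lambda_\varepsilon/\varepsilon\rceil$ slots.
3. **Update.** For each link of $U$ sampled in Step 2, let $\hat c_e$ be its failure rate in that step. Set $\hat c_e=0$ for all other links, and halve $\varepsilon$.

A least-cost schedule is found by $N$ shortest-path computations in $O(N|G|\log K)$ operations [20]. The least value of $\hat\Delta$ among schedules containing a link outside $\hat x$ is the cost of the cheapest residual cycle through that link. One further shortest-path computation per user gives all these values. Hence a general phase needs $O(M|G|\log K)$ waiting slots, and any other phase needs $O(|G|\log K)$. In these slots we play the most recently computed $\hat x$.

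The **basic policy** applies Algorithm 1 to the whole network. It first plays each of the $K$ cyclic schedules $i\mapsto i+s \pmod K$ for $\lceil6K^2L\rceil$ slots. It sets $\bar c_e$ to the observed failure rate plus $1/K$, capped at 1. It then runs Algorithm 1 with $G=E$, $v=1$, $\varepsilon_{\min}=1/T$ and any initial schedule, and plays the result until slot $T$.

### 3.2 Performance evaluation

**Proposition 1** *Let $T\ge K^2$. There is a function $\Phi(c)\ge0$ with $\mathbb E\,\Phi(c)\lesssim NL^2$ such that the basic policy satisfies, for almost every $c$,*

$$
\mathcal R(T;c)\lesssim K^{10}L+\Phi(c).
$$

At a fine accuracy, it is rare for more than two schedules to remain. The cost of separating two schedules is proportional to the total variance of the links on which they differ. That variance is small on average, because the competing links seldom fail.

We first count nearly optimal schedules. Let $x_G$ be the best schedule in $G$, and let $\Delta_G(x)=c(x)-c(x_G)$. Let $\mathcal S(\delta)$ be the set of schedules $x\subseteq G$ with $\Delta_G(x)\le\delta$. It is empty if $G$ contains no schedule. Let $\mathcal U(\delta)$ be the set of links that lie in some but not all members of $\mathcal S(\delta)$.

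**Lemma 1** *Let $G$ be a random link set such that the pairs $(c_e,\mathbb I\{e\in G\})$ are independent across links. Then*

$$
\mathbb P(e\in\mathcal U(\delta))\le4\varphi\delta,\qquad \mathbb P(|\mathcal S(\delta)|\ge3)\le8\varphi^2d^2\delta^2. \tag{4}
$$

*With probability at least $1-2T^{-10}$,*

$$
|\mathcal S(\delta)|\le\exp(O(\Lambda_\delta))\quad\text{for all }\delta\ge0. \tag{5}
$$

*If $G=E$, then also*

$$
\mathbb E\sum_{e\in\mathcal U(\delta)}c_e\lesssim\delta(N+d\delta). \tag{6}
$$

**Proof:** Fix a set $B$ of $m$ links. Call $B$ *shattered* if every $y\subseteq B$ equals $x\cap B$ for some $x\in\mathcal S(\delta)$. Condition on the costs and memberships of all links outside $B$. Let $h(y)$ be the least value of $c(x\setminus B)$ over schedules $x\subseteq G\cup B$ with $x\cap B=y$. The conditioning fixes the function $h$.

If $B$ is shattered, then $B\subseteq G$, and the numbers $h(y)+c(y)$ lie in an interval of length $\delta$. Suppose that two cost vectors $c_B$ and $c'_B$ both have the latter property. Then

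$$
\|c_B-c'_B\|_1=\max_y\,(c-c')(y)-\min_y\,(c-c')(y)\le2\delta.
$$

So $c_B$ must lie in a fixed $\ell_1$-ball of volume $(4\delta)^m/m!$, and $B$ is shattered with probability at most $(4\varphi\delta)^m/m!$. The case $m=1$ is the first bound in (4).

Some set of size $m$ is therefore shattered with probability at most

$$
\frac{(4\varphi d\delta)^m}{(m!)^2}\le\Big(\frac{36\varphi d\delta}{m^2}\Big)^m.
$$

For $\delta_m=m^2/(108\varphi d)$ this equals $3^{-m}$. Hence, with probability at least $1-2T^{-10}$, there is no $m\ge10L$ for which $\mathcal S(\delta_m)$ shatters a set of size $m$. A family of subsets of $E$ that shatters no set of size $m$ has at most $(d+1)^m$ members [21]. Taking the least $m\ge10L$ with $\delta_m\ge\delta$ gives (5).

Any three distinct schedules have three distinct patterns on some pair $B$ of links. One of these patterns differs from the other two in one link each. If the three values $h(y)+c(y)$ are within $\delta$ of each other, then each of the two costs lies in a fixed interval of length $2\delta$. There are at most $d^2/2$ pairs and four choices of three patterns, which gives the second bound in (4).

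Finally, let $G=E$. Then $e\in\mathcal U(\delta)$ means $|c_e-\theta_e|\le\delta$. Thus $\mathbb E[c_e\mathbb I\{e\in\mathcal U(\delta)\}]\le2\varphi\delta(\mathbb E\bar\theta_e+\delta)$, and (3) gives (6). ■

**Lemma 2** *Suppose that (5) holds, that $c_e\le\bar c_e$ on $G$, and that $\varepsilon_{\min}\ge T^{-6}$. Given $c$ and the input of Algorithm 1, the following hold in all phases with probability $1-O(T^{-9})$.*

*(a) After pruning, $x_G\subseteq A$, $\Delta_G(\hat x)\le\varepsilon$ and $U\subseteq\mathcal U(3\varepsilon)$.*

*(b) A general phase occurs only if $|\mathcal S(3\varepsilon)|\ge3$.*

*(c) The sum of $\Delta_G(x(t))$ over a phase, including its waiting slots, is at most a constant times*

$$
\begin{cases}L(1+w/\varepsilon)+\varepsilon|G|\log K&\text{in a pair phase,}\\ M(\Lambda_\varepsilon+\varepsilon|G|\log K)&\text{in a general phase,}\\ \varepsilon|G|\log K&\text{in the last phase.}\end{cases}
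$$

**Proof:** We show by induction that, at the start of each phase, $x_G\subseteq A$ and

$$
|\hat c(x)-\hat c(x_G)-\Delta_G(x)|\le(\Delta_G(x)+\varepsilon)/2\quad\text{for all schedules }x\subseteq A. \tag{7}
$$

This holds initially because $\Delta_G\le Nv$. Inequality (7) implies

$$
\Delta_G(x)\le2\hat\Delta(x)+\varepsilon,\qquad \hat\Delta(x)\le\tfrac32\Delta_G(x)+\varepsilon. \tag{8}
$$

Hence $x_G$ survives pruning, $\Delta_G(\hat x)\le\varepsilon$, and every surviving link lies in a member of $\mathcal S(3\varepsilon)$. A link of $U$ is also avoided by a member of $\mathcal S(3\varepsilon)$, since its user has another surviving link. This proves (a).

Suppose that Step 2 is reached and $|\mathcal S(3\varepsilon)|\le2$. Then $\mathcal S(3\varepsilon)=\{\hat x,x'\}$ contains $x_G$, and $A=\hat x\cup x'$. If the symmetric difference had several components, switching $x_G$ on only one of them would give a third member of $\mathcal S(3\varepsilon)$. This proves (b).

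Links in $A\setminus U$ belong to every schedule in $A$. To obtain (7) for the next phase, it therefore suffices that the updated estimates satisfy

$$
\Big|\sum_{e\in x\cap U}(\hat c_e-c_e)\Big|\le\frac{\Delta_G(x)+\varepsilon}{8}\quad\text{for all schedules }x\subseteq A. \tag{9}
$$

*Pair phase.* Here $U$ is a path or a cycle, so $A$ contains at most $N+1\le T$ schedules. The sum in (9) has variance at most $w/n$, and each sample contributes at most $1/n$. Bernstein's inequality with $z=11L$ proves (9) with probability at least $1-2T^{-10}$. Both played schedules have $\Delta_G\le3\varepsilon$.

*General phase.* Let $b_s(x)=32v\sum_{e\in x\cap U}1/q_e$, evaluated before iteration $s$. Summing a harmonic series for each link gives

$$
\sum_{s=1}^Mb_s(x_s)\le32v|U|(1+\log M)\le M\varepsilon.
$$

The choice of $x_s$ means that $\hat\Delta(x_s)+b_s(x)\le\hat\Delta(x)+b_s(x_s)$ for all schedules $x\subseteq A$. Taking $x=\hat x$ and using (8), we see that the average of $\Delta_G(x_s)$ is at most $3\varepsilon$. Since $b_s(x)$ is nonincreasing in $s$, averaging over $s$ also gives $b_{M+1}(x)\le\hat\Delta(x)+\varepsilon$. By (8), the final counters satisfy

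$$
v\sum_{e\in x\cap U}\frac1{q_e}\le\frac{\Delta_G(x)+\varepsilon}{16}. \tag{10}
$$

An unsampled link has $q_e=1$ and error at most $v$. By (10), these links contribute at most half of the right side of (9).

Every other link of $U$ has $n(q_e-1)\ge\max\{n,nq_e/2\}$ samples. The total error of these links has variance at most $(\Delta_G(x)+\varepsilon)/(8n)$, and each sample contributes at most $1/n$. For the $j$-th best schedule $x$ in $G$, take $z=10L+2\log j$. By (5),

$$
z\lesssim\Lambda_{\Delta_G(x)}\le\Lambda_\varepsilon\,(\Delta_G(x)+\varepsilon)/\varepsilon.
$$

Thus $z/n\le(\Delta_G(x)+\varepsilon)/256$ when $C$ is large, and Bernstein's inequality bounds this error by the other half. The total probability of exception is at most $\sum_j2T^{-10}j^{-2}\le4T^{-10}$.

There are $O(L)$ phases, which completes the induction. The schedule played in waiting slots has $\Delta_G\le2\varepsilon$. Multiplying the numbers of slots by these gaps, and using $\varepsilon\lesssim\Lambda_\varepsilon$, gives (c). ■

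**Proof of Proposition 1:** The initial sampling and its processing cost $O(K^4L)$. By Hoeffding's inequality, $c_e\le\bar c_e\le c_e+2/K$ for all $e$ with conditional probability $1-O(T^{-9})$. The regret never exceeds $NT\le T^2$, so events of probability $O(T^{-9})$ contribute $O(1)$.

The definition of $M$ gives

$$
M\lesssim1+\frac{v|U|}{\varepsilon}\log\Big(2+\frac{v|U|}{\varepsilon}\Big). \tag{11}
$$

Assume (5). By Lemma 2, each of the $O(\log K)$ phases with $\varepsilon\ge K^{-7}$ costs $O(K^9L\log^2K)$, for a total of $O(K^{10}L)$. A phase with $\varepsilon<K^{-7}$ costs at most a constant times

$$
\Phi_\varepsilon(c):=L+\frac L\varepsilon\sum_{e\in\mathcal U(3\varepsilon)}\Big(c_e+\frac2K\Big)+\mathbb I\{|\mathcal S(3\varepsilon)|\ge3\}\,\frac{dL}{\varepsilon}\log^2\frac1\varepsilon.
$$

By (4) and (6),

$$
\mathbb E\,\Phi_\varepsilon\lesssim NL+d^3L\,\varepsilon\log^2(1/\varepsilon).
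$$

There are $O(L)$ possible values of $\varepsilon$, and the second term sums to $O(L)$ over those below $K^{-7}$. The returned schedule has gap at most $1/T$. The proposition follows with $\Phi=\sum_{\varepsilon<K^{-7}}\Phi_\varepsilon+NT\,\mathbb I\{(5)\text{ fails}\}$. ■

## IV Screening Algorithm

In this section, we reduce the term $K^{10}L$ to $NKL/\log K$. We discard most links after a few failures, run Algorithm 1 on the rest, and verify that the discarded links are not needed. The basic policy is used only when this attempt fails.

### 4.1 Screening algorithm

Let $T\ge K^2$ and $K\ge K_0$, where $K_0$ is a large constant that depends on $\varphi$. Put

$$
D=K^{1/30},\qquad f=\lceil600L/\log K\rceil,\qquad \ell=2\lceil\log_2K\rceil,
$$

and let $J_1=\lfloor\log_2(K/D^4)\rfloor$ and $J_2=\lfloor\log_2(K/D)\rfloor$. We take $K_0$ large enough that $D\ge\max\{\ell,9\}$.

To form *blocks of size* $B$, we partition the channels into groups whose sizes lie in $[B,2B)$. We then distribute the users so that no group has more users than channels. Each block is a smaller network of the same kind.

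Given a schedule $x$ and a link set $H$, draw an arc from channel $k$ to channel $k'$ whenever some user $i$ has $(i,k)\in x$ and $(i,k')\in H$. We call $x$ *well connected through* $H$ if every used channel has a walk of between 1 and $\ell$ arcs

- to some unused channel, when $N<K$;
- to every channel, when $N=K$.

**Algorithm 2** Screening.

1. **Default schedule.** Form blocks of size $B=\lceil K^{1/5}\rceil$. In each block, play every cyclic schedule $B^3$ times and compute the empirically best schedule. Their union is played in all later waiting slots outside Algorithm 1 and the basic policy.
2. **Screen.** Using new samples, let $G_j$ be the set of links with fewer than $f$ failures in their first $f2^j$ samples. Obtain $G_0$ by playing each of the $K$ cyclic schedules $f$ times. To obtain $G_{j+1}$, partition $G_j$ into as many matchings as its maximum degree, and play each matching $f2^j$ times. Unmatched users take free channels, and their rewards are ignored. Set $G=G_{J_1}$ and $H=G_{J_2}$.
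3. **Eliminate.** If $|G|>ND^5$ or $G$ contains no schedule, go to Step 5. Otherwise, run Algorithm 1 on $G$ with $\bar c_e=v=D^5/K$ and $\varepsilon_{\min}=K^{-12}$.
4. **Verify.** If Algorithm 1 ended with $U=\emptyset$ and its output is well connected through $H$, play that output until slot $T$.
5. **Fall back.** In all other cases, run the basic policy with new samples.

The partition in Step 2 is a bipartite edge coloring, which takes $O(|G_j|\log K)$ operations [22]. A matching can be completed in $O(N)$ operations by using free channels among the first $N$. Finding an initial schedule in Step 3 and checking connectivity in Step 4 take $O(N|G|)$ operations. Hence Steps 2–4 need $O(K\log^2K+ND^5)=O(K^{6/5})$ waiting slots outside Algorithm 1.

### 4.2 Performance evaluation

**Proposition 2** *For $K\ge K_0$ and $T\ge K^2$, Algorithm 2 satisfies*

$$
\mathcal R(T)\lesssim NKL/\log K+NL^2.
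$$

A useful link has cost close to $1/K$. Each early failure therefore gives evidence of order $\log K$ against a link, and $f$ failures are enough to discard it. The surviving graphs are almost regular, so few users are left unmatched during screening, even when $N=K$.

**Lemma 3** *The sampling in Step 2 has expected regret $O(NKf)$. Each link belongs to $G_j$ independently, with a probability $p_j\in[2^{-j-1}/\varphi,\ \varphi2^{-j}]$. With probability $1-O(T^{-9})$,*

$$
c_e>D^3/K\ \text{ outside }G,\qquad c_e\le D^5/K\ \text{ on }G,\qquad c_e\le D^2/K\ \text{ on }H. \tag{12}
$$

**Proof:** Membership in $G_j$ depends only on the samples of the link itself. Under the uniform density, the number $r$ of failures in $n$ samples is uniform on $\{0,\dots,n\}$, and the conditional mean cost is $(r+1)/(n+2)$. Together with (1), this gives the bounds on $p_j$ and

$$
\mathbb E[c_e\mathbb I\{e\in G_j\}]\le\varphi4^{-j}.
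$$

The regret is at most the expected number of failures. Obtaining $G_0$ costs at most $NKf$. In passing from $G_j$ to $G_{j+1}$, the tested links cost at most $\varphi NKf2^{-j}$, which is summable.

Let $m_j$ be the maximum degree of $G_j$. Unmatched users cost at most $(Nm_j-|G_j|)f2^j$. Every degree is stochastically at most $\mathrm{Bin}(K,p_j)$, and $K2^{-j}\ge D\ge\log K$. Bernstein's inequality and a union bound give

$$
\mathbb E\,m_j-Kp_j\lesssim\sqrt{K2^{-j}\log K}.
$$

Since $\mathbb E|G_j|=NKp_j$, the expected cost of unmatched users is $O(Nf\sqrt{K2^j\log K})$. Its sum over $j<J_2$ is $O(NKf)$.

A link with $c_e\le D^3/K$ has at least $f$ failures in $n=f2^{J_1}$ samples with probability at most

$$
(3nc_e/f)^f\le(3/D)^f\le D^{-f/2}\le T^{-10}.
$$

A link with $c_e>D^5/K$ has at least $fD/2$ expected failures in these samples. By the Chernoff bound, it belongs to $G$ with probability at most $\exp(-fD/16)\le T^{-10}$. The same calculation applies to $H$. A union bound over the $d\le T$ links proves (12). ■

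**Lemma 4** *Let $K\ge K_0$, and let $H$ contain each link independently with probability $p\ge D/(2\varphi K)$. With probability at least $1-K^{-50}$, every schedule is well connected through $H$.*

**Proof:** Add $K-N$ artificial users with independent links of the same probability. Consider the event that some set of $s\ge1$ vertices on one side has fewer than $\min\{2s,\lfloor K/2\rfloor+1\}$ neighbors. Its probability is at most

$$
2\sum_{s\ge1}K^{3s}(1-p)^{sK/2}\le2\sum_{s\ge1}\big(K^3\exp(-D/(4\varphi))\big)^s\le K^{-50}.
$$

Suppose that this event does not occur, and extend any given schedule to all $K$ users. From any channel, more than $K/2$ channels are reachable in exactly $\ell/2$ arcs. The same holds in the reverse direction. Hence any two channels are joined by a walk of $\ell$ arcs.

When $N<K$, take a walk from a used channel to an unused one and stop it at the first unused channel. This walk involves no artificial user. ■

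**Lemma 5** *Let $H\subseteq G$, let $c_e\le h$ on $H$, and suppose that $x_G$ is well connected through $H$. If $c_e\ge\ell h$ outside $G$, then every schedule $x$ satisfies*

$$
c(x)-c(x_G)\ge\sum_{e\in x}\max\{c_e-\ell h,\,0\}. \tag{13}
$$

*In particular, $x_G$ is optimal in $E$, and each of its links costs at most $\ell h$.*

**Proof:** By linear programming duality, there are numbers $u_i$ and prices $\lambda_k\ge0$ with $u_i-\lambda_k\le c_{(i,k)}$ on $G$. Equality holds on $x_G$, and unused channels have price zero. If $N=K$, we subtract a constant from all $u_i$ and $\lambda_k$ so that some price is zero.

If $(i,k)\in x_G$ and $(i,k')\in H$, then $\lambda_k\le u_i\le h+\lambda_{k'}$. Following a walk to a channel of price zero gives $u_i\le\ell h$ for every user.

Put $r_{(i,k)}=c_{(i,k)}-u_i+\lambda_k$. Then $r_e\ge c_e-\ell h$ for all links. Also $r_e\ge0$, on $G$ by dual feasibility and outside $G$ by assumption. Finally, $c(x_G)=\sum_iu_i-\sum_k\lambda_k$, so $c(x)-c(x_G)\ge\sum_{e\in x}r_e$. This proves (13), and taking $x=x_G$ gives the last claim. ■

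**Proof of Proposition 2:** We bound the cost of each step.

*Default schedule and screening.* Step 1 lasts $O(B^4)=O(K)$ slots. The largest estimation error of a user has expectation at most $\sqrt{2B/(4B^3)}\le1/B$. Applying (2) to each block, we find that the default schedule has expected cost $O(N/B)$. Its $O(K^{6/5})$ waiting slots therefore cost $O(NK)$. By Lemma 3, screening costs $O(NKL/\log K)$.

*Verification.* The set $G$ satisfies the hypothesis of Lemma 1. From now on we assume (5), (12) and the conclusions of Lemma 2. The exceptions have probability $O(T^{-9})$ and contribute $O(1)$. If Step 4 accepts, the output is $x_G$ by Lemma 2(a). It is optimal by Lemma 5 with $h=D^2/K$, so there is no further regret.

*Elimination.* Let $\mathcal W$ be the event of Lemma 4 for $H$. On $\mathcal W$, Lemma 5 with $E$ in place of $G$ shows that every link of $x^*$ costs at most $D^3/K$. Hence $x^*\subseteq G$ and $x_G=x^*$. Step 3 always lasts $O(K^{30}L)$ slots, so its contribution outside $\mathcal W$ is $O(L)$.

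On $\mathcal W$, Lemma 2 and (11) bound the cost of any phase by a constant times

$$
\Big(1+\frac{v|U|}\varepsilon\Big)\big(L+\sqrt{d\varepsilon}+\varepsilon|G|\big)\log^2K. \tag{14}
$$

Here $\varepsilon\le Nv$, $|G|\le ND^5$ and $dv=ND^5$. By (4), the expectation of $|U|$ on the events under consideration is at most a constant times $\min\{ND^5,d\varepsilon\}\le\sqrt{ND^5d\varepsilon}$. Consequently,

$$
\mathbb E\frac{v|U|}{\varepsilon}\lesssim ND^5,\qquad \mathbb E\frac{v|U|}{\varepsilon}\sqrt{d\varepsilon}\lesssim N^{3/2}D^{15/2},
$$

$$
v|U||G|+\varepsilon|G|+\sqrt{d\varepsilon}\lesssim ND^{15}.
$$

So (14) has expectation $O(NK^{3/4}L\log^2K)$. There are $O(\log K)$ phases, and their total cost is $O(NKL/\log K)$.

*Fallback.* On $\mathcal W$, Step 5 is reached only if $|G|>ND^5$ or $\mathcal U(3K^{-12})\ne\emptyset$. Since $\mathbb E|G|\le2\varphi ND^4$, the first event has probability at most $2^{-ND^5}$ by the Chernoff bound. The second has probability $O(K^{-10})$ by (4). Thus Step 5 is reached with total probability $O(K^{-10})$. It uses new samples, so Proposition 1 bounds its expected cost by a constant times $K^{-10}\cdot K^{10}L+\mathbb E\,\Phi\lesssim NL^2$. ■

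Propositions 1 and 2 give our upper bound.

**Theorem 1** *In the model of Section II, there is a policy that knows only $N$, $K$ and $\varphi$, performs $O(N)$ operations in every slot, and satisfies*

$$
\mathcal R(T)\lesssim N\rho(K,T)\quad\text{for all }T\ge2.
$$

**Proof:** Suppose first that $T$ is known. If $T\ge K^2$, use Algorithm 2 when $K\ge K_0$ and the basic policy otherwise. If $T<16$, any schedule will do.

If $16\le T<K^2$, form blocks of size $\lfloor\sqrt T/2\rfloor$. A block with $n$ users and $k$ channels has $2\le k\le\sqrt T$, so the first case applies to it. Its regret against its own best schedule is $O(n\sqrt T)$. By (2), that schedule has expected total cost at most $2\varphi nT/k\lesssim n\sqrt T$. We sum over the blocks.

If $T$ is unknown, restart with horizons $2,4,8,\dots$ until the horizon exceeds $K^2$, and square the horizon at every later restart. In both stages the bounds grow geometrically, by a bounded factor per restart. Their sum up to slot $T$ is $O(N\rho(K,T))$. ■

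## V Lower Bound

In this section, we show that each term of $\rho(K,T)$ is necessary. Policies may use unlimited computation.

### 5.1 Short horizons

**Proposition 3** *For all $T\ge1$, we have $\mathcal R^*(N,K,T)\gtrsim N\min\{\sqrt T,K\}$.*

**Proof:** Fix a user. Let $Q$ be the expected number of channels that it tries, and $F$ its expected number of failures. The cost of an untried link is independent of the past, so $F\ge Q/(2\varphi)$.

For the same reason, the user tries a link of cost at most $1/(2\varphi Q)$ with probability at most $1/2$. Hence $F\ge T/(4\varphi Q)$. Multiplying the two bounds gives $F\ge\sqrt T/(3\varphi)$. By (2),

$$
\mathcal R(T)\ge\frac{N\sqrt T}{3\varphi}-\frac{2\varphi NT}K\ge\frac{N\sqrt T}{6\varphi}\qquad\text{if }\sqrt T\le\frac K{12\varphi^2}.
$$

Monotonicity in $T$ proves the claim when $K\ge12\varphi^2$.

For smaller $K$, the first slot suffices. Its schedule is independent of the costs. Exchanging the channels of two users, or moving the only user, changes its cost by a symmetric variable with density at most $\varphi$. The expected gap is therefore at least a positive constant. ■

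### 5.2 Long horizons

**Proposition 4** *If $T\ge CK^{100}$, then $\mathcal R^*(N,K,T)\gtrsim NKL/\log K+NL^2$.*

For the first term, we make a single poor link optimal. For the second, we exchange the ranks of the two best schedules. These schedules may differ on many links, so the change has to be spread over those links. Both arguments need thresholds that are not too small.

**Lemma 6** *There is a constant $a\in(0,1/3]$, depending only on $\varphi$, such that*

$$
\mathbb P(a/K\le\theta_e\le1/3)\ge a .
$$

**Proof:** By (1), (2) and symmetry,

$$
\frac{\mathbb E\,\bar\theta_e^2}{2\varphi}\le\mathbb E[c_e\mathbb I\{e\in x^*\}]=\frac{\mathbb E\,c(x^*)}{NK}\le\frac{2\varphi}{K^2}.
$$

With (3), the Paley–Zygmund inequality gives $\mathbb P(\bar\theta_e\ge1/(2\varphi K))\ge1/(16\varphi^4)$. Markov's inequality gives $\mathbb P(\bar\theta_e>1/3)\le3\varphi/K$. This proves the claim for $K\ge96\varphi^5$.

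For smaller $K$, all other costs lie within $1/(24N)$ of $1/4$ with probability bounded away from zero. On that event, $\theta_e\in[1/6,1/3]$. ■

**Proof of Proposition 4:** Fix a policy. We may assume $\mathcal R(T)\le T^{1/10}$, since $T^{1/10}\gtrsim K^2L^2$. Call $c$ *bad* if $\mathcal R(T;c)>\sqrt T$. Then $\mathbb P(c\text{ is bad})\le T^{-2/5}$.

Let $n_e(c)$ be the expected number of uses of link $e$ under $c$, and let $\mathrm{kl}$ be the Bernoulli relative entropy. Suppose that every schedule has gap at least $\delta$ under $c$ or under $c'$. Consider the event that at least half of the slots use schedules with gap at least $\delta$ under $c$. Applying the Bretagnolle–Huber inequality and the chain rule for relative entropy to this event [23, Chapters 14–15] gives

$$
\mathcal R(T;c)+\mathcal R(T;c')\ge\frac{\delta T}4\exp\Big(-\sum_en_e(c)\,\mathrm{kl}(c_e,c'_e)\Big).
$$

If neither vector is bad and $\delta\ge T^{-1/5}$, it follows that

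$$
\sum_en_e(c)\,\mathrm{kl}(c_e,c'_e)\ge L/4. \tag{15}
$$

**(1) The term $NL^2$.** Let $y$ be the second best schedule and $\delta=\Delta(y)$. Put

$$
Z=\{e\in y\setminus x^*:c_e\le1/2\},\qquad w=c(Z).
$$

We use $\mathcal S(\cdot)$ with $G=E$. For each power of two $\eta\in[T^{-1/5},T^{-1/10}]$, define

$$
\mathcal E_\eta=\{\eta<\delta\le2\eta,\ \ |\mathcal S(8\eta)|=2,\ \ w\ge a/K\}.
$$

These events are disjoint, and their number is of order $L$.

Suppose that $|\mathcal S(8\eta)|\le2$, and that a link $e$ has $a/K\le\theta_e\le1/3$ and $\eta<c_e-\theta_e\le2\eta$. Then the best schedule containing $e$ is $y$, so $e\in Z$ and $\mathcal E_\eta$ holds. We sum $c_e$ over such links. By Lemma 6, (4), and $\eta\le T^{-1/10}$,

$$
\mathbb E[w\,\mathbb I\{\mathcal E_\eta\}]\ge d\cdot a\cdot\frac aK\cdot\frac\eta\varphi-O(d^3\eta^2)\gtrsim N\eta. \tag{16}
$$

For $c\in\mathcal E_\eta$, define $c'$ by multiplying the costs in $Z$ by $1-s$, where $s=2\delta/w$. Our range of $T$ ensures that $s\le1/(2N)$. The cost of $y$ falls by $2\delta$, that of $x^*$ is unchanged, and no schedule's cost falls by more than $2\delta$. Thus, under $c'$, the best schedule is $y$ and the second best is $x^*$, with gap $\delta$.

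We next show that $c'$ is seldom bad. The vector $c'$ determines $y$, $x^*$, $\delta$ and $Z$, so the map $c\mapsto c'$ is injective on $\mathcal E_\eta$. Fix $y$, $x^*$, $Z$ and the costs outside $Z$. Then $\delta=w-w_0$ for a fixed number $w_0$. The map preserves the direction $c_Z/w$ and sends $w$ to $2w_0-w$. Its Jacobian therefore has absolute value $(1-s)^{|Z|-1}\ge1/2$.

By (1), the joint densities at $c$ and $c'$ differ by a factor of at most $\exp(2\varphi^2\delta)\le2$. Hence

$$
\mathbb P(c\in\mathcal E_\eta,\ c\text{ or }c'\text{ is bad})\le5T^{-2/5}.
$$

Since $w\le N$ and $\eta\ge T^{-1/5}$, the bound (16) remains valid after these vectors are removed.

For each remaining $c$, inequality (15) applies. We have $\mathrm{kl}(c_e,c'_e)\le4s^2c_e$ on $Z$. A slot that plays $x^*$ observes no link of $Z$, and any other slot contributes at most $4s^2w=16\delta^2/w$. The expected number of the latter slots is at most $\mathcal R(T;c)/\delta$. Therefore

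$$
\mathcal R(T;c)\ge\frac{wL}{128\eta}.
$$

By (16), each $\eta$ contributes at least a constant times $NL$. Hence $\mathcal R(T)\gtrsim NL^2$.

**(2) The term $NKL/\log K$.** For bounded $K$ this follows from part (1), so let $K$ be large. Apply Lemmas 4 and 5 with $G=E$ and $H=\{e:c_e\le D/K\}$. Since $\ell D/K\le1/4$, with probability at least $1-K^{-50}$ we have

$$
\mathcal R(T;c)\ge\frac14\sum_{e:\,c_e\ge1/2}n_e(c). \tag{17}
$$

Fix $e$. The event $\{a/K\le\theta_e\le1/3,\ c_e\ge1/2\}$ has probability at least $a/(2\varphi)$. On this event, define $c'$ by replacing $c_e$ with $ac_e/(2K)$. Schedules containing $e$ have gap at least $1/6$ under $c$. Schedules avoiding $e$ have gap at least $a/(2K)\ge T^{-1/5}$ under $c'$.

By a change of variables, $c'$ is bad with probability at most $(2\varphi^2K/a)T^{-2/5}$. Hence (15) and (17) hold together on a part of the event that has probability at least $a/(4\varphi)$. Since $\mathrm{kl}(c_e,c'_e)\lesssim\log K$, we have $n_e(c)\gtrsim L/\log K$ there. Taking expectations in (17) and summing over the $NK$ links completes the proof. ■

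If $T<CK^{100}$, then $\rho(K,T)\lesssim\min\{\sqrt T,K\}$. Propositions 3 and 4 thus cover all horizons. Together with Theorem 1, they give our main result.

**Theorem 2** *Suppose that the rewards are independent Bernoulli variables and that the costs are i.i.d. with a density satisfying (1). For all $N\ge1$, $K\ge\max\{N,2\}$ and $T\ge2$,*

$$
\mathcal R^*(N,K,T)=\Theta\big(N\rho(K,T)\big)=\Theta\big(N\,\mathcal R^*(1,K,T)\big),
$$

*with constants that depend only on $\varphi$. This order is attained with $O(N)$ operations in every slot.*

## VI Conclusion

We have determined the order of the optimal Bayes regret of centralized channel allocation for every network size and horizon, when rewards are Bernoulli and their means are i.i.d. with a positive Lipschitz density on $[0,1]$. In this model, neither the competition for channels nor the restriction to linear work per slot costs more than a constant factor.

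Our constants, and $K_0$ in particular, are very large, so the algorithm establishes the rate and is not a practical design. The rate also relies on the density being positive near $\mu=1$, where rewards have small variance. Exact constants and a distributed algorithm with the same regret remain open.
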